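# How Much Must Be Remembered to Perform Exception-Tolerant Abduction?

Claude

*Autonomous unpublished manuscript*

## Abstract

In exception-tolerant abduction, random examples are used to find a $k$-DNF that mentions only a given alphabet of attributes, holds with probability about $\mu$ or more, and rarely holds unless a given condition does. We ask how many bits about the examples must be kept if the condition is known in advance, but the alphabet and $\mu$ are revealed later. Fix $k\ge2$, let $n$ be the number of attributes, and measure plausibilities and error rates down to $n^{-k}$. We show that an approximation ratio $\alpha$ costs about $n^k+n^{k+1}/\alpha$ bits, with upper and lower bounds whose exponents differ by at most $\eta_k=\log_2\frac{k}{k-1}$. For every $\beta\ge1$, a one-pass algorithm keeps $\tilde O(n^k+n^{k+1}/\beta)$ bits, from which any fixed query can be answered with high probability with ratio $\tilde O(\beta)$ by exhaustive search, or $\tilde O(\beta n^{k/3})$ in polynomial time. Conversely, any scheme that answers with $k$-DNFs and has ratio $\alpha\le n$ needs $\Omega(n^k)+n^{k+1-\eta_k-o(1)}/\alpha$ bits. In particular, with $\tilde O(1)$ bits per term and unlimited time, the best ratio is between $n^{1-\eta_k-o(1)}$ and $\tilde O(n)$, however large the constant $k$ is.

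## Introduction

Suppose that a railway has years of records and wants to know why its trains run late. An engineer asks for an explanation in terms of equipment, a planner for one in terms of what is known the day before. One wants to account for many of the journeys, while the other would settle for a rare but reliable warning. These are abduction problems about a single condition, and they differ only in the vocabulary allowed and the plausibility required. The railway would like to distill its records into a small knowledge base before the questions arrive. Such aims are familiar from knowledge compilation (Selman and Kautz 1996) and learning to reason (Khardon and Roth 1997).

We study this question in Juba's (2016) formulation of abduction, where explanations are $k$-DNFs over $n$ attributes. If only perfect explanations matter, one bit for each of the $N=\Theta(n^k)$ terms suffices. Following Valiant (1984), we eliminate every term that has an *exception*, an example on which the term holds and the condition fails. A query is then answered by the surviving terms over its alphabet.

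Imperfect explanations are harder, because the error of a formula depends on how the exceptions of its terms overlap. Juba's Tolerant Elimination algorithm looks only at counts for individual terms, and may exceed the optimal error rate by a factor of order $n^k$. Zhang, Mathew, and Juba (2017) obtained a ratio of $\tilde O(n^{k/2})$ through Partial Red-Blue Set Cover, and the covering algorithm of Chlamtáč, Makarychev, and Vakilian (2023) yields $\tilde O(n^{k/3})$. These algorithms consult the whole training set. How much of it is needed?

Existing work gives one point on the trade-off. The probability of a $k$-DNF is a coverage function of its terms, and coverage functions have small sketches (Badanidiyuru et al. 2012). The hypergraph sparsifiers of Chen, Khanna, and Nagda (2020) reduce a training set to $\tilde O(N)$ weighted examples, which gives a constant ratio with $\tilde O(n^{k+1})$ bits. Kapralov et al. (2021) and Chierichetti et al. (2026) prove lower bounds for accurate sketches of general set systems, and Liberty et al. (2016) do so for the frequencies of individual terms. For large ratios, the closest work concerns one-way protocols for load balancing with $N$ clients. There, $\tilde O(N)$ bits permit a ratio of $O(N^{1/3})$ (Konrad and Rosén 2013) and force a ratio of $N^{1/4-o(1)}$ (Assadi et al. 2025); see also Hoppenworth, Mahabadi, and Tarnawski (2026). If terms behaved like arbitrary sets, we would therefore expect a ratio of $n^{\Theta(k)}$ from $\tilde O(n^k)$ bits.

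We show that the ratio is instead close to $n$, and we determine the whole trade-off up to $O(1/k)$ in the exponent (Theorems 2 and 6). The reason is that an example takes only $n$ bits to write down, however many terms it satisfies. Our algorithm lets each exception count against at most $\beta$ terms, and stores it in full if it would have counted against more. This capacity rule is like those used for streaming semi-matchings by Konrad and Rosén. It loses a factor of $\tilde O(\beta)$ in our knowledge of the exceptions. The main difficulty is that plausibility must also be judged from a sample that is $\beta$ times too small, and yet must be preserved almost exactly. We show that this can be done without a second factor of $\beta$.

Our lower bound follows the pattern of the *matching-contractors* of Assadi et al., including their use of coordinate sets with small overlaps. Their argument deletes individual set-element incidences at random. We cannot do this, since changing one attribute of an example affects many terms at once. We use the triangle systems of Ruzsa and Szemerédi (1978) to make each random attribute of an example visible to a single term over a suitable alphabet.

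## The Abductive Compilation Problem

In this section we define the problem and describe the procedure from which our knowledge base is built.

### Statement of the Abductive Compilation Problem

The width $k\ge1$ and the tolerance $\gamma\in(0,1/3]$ are constants. A *term* is a conjunction of at most $k$ literals, $N=\Theta(n^k)$ is the number of terms, and we identify a $k$-DNF with its set of terms. Given a distribution $D$ on $\{0,1\}^n$ and a condition $c$, put
$$P(S)=\Pr[S(x)=1],\qquad Q(S)=\Pr[S(x)=1\wedge c(x)=0].$$

Fix a floor $\theta\in(0,1]$ and a failure probability $\delta\in(0,1/3]$. A *query* consists of a nonempty alphabet $A$ of attributes and a number $\mu\in[\theta,1]$. Let $\epsilon^*$ be the minimum of $Q(S)/P(S)$ over $k$-DNFs $S$ over $A$ with $P(S)\ge\mu$.

A *scheme* consists of two randomized algorithms. The compiler reads independent examples $(x,c(x))$ and outputs a bit string, whose fixed length is the *size* of the scheme. The answerer sees this string and a query, and outputs a $k$-DNF $h$ over $A$. The scheme has *ratio* $\alpha$ if, for every $D$, $c$, and fixed query, with probability at least $1-\delta$ we have

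1. **Plausibility.** $P(h)\ge(1-\gamma)\mu$, and
2. **Entailment.** $Q(h)/P(h)\le\alpha\max\{\epsilon^*,\theta\}$.

The notation $\tilde O$ hides powers of $\log(n/\theta\delta)$, and constants may depend on $k$ and $\gamma$.

### An algorithm for summarizing examples

Put $\lambda=\gamma/10$ and $L=\lceil C\ln(n/\theta\delta)\rceil$, where $C$ is a sufficiently large constant. Let $J$ be the least integer with $2^J\ge3NL/(\lambda\theta^2)$. We refer to examples by their positions in the input.

> **Algorithm 1** Budgeted Elimination
>
> **Input:** examples, a condition $\psi$, an integer budget $\beta\ge1$
>
> **Output:** a record of marks and stored examples
>
> **Procedure:** Initially every term is *live*. In round $i=0,\dots,J$, draw $2^i$ new examples. For each of them in turn that satisfies $\psi$:
>
> 1. If it satisfies more than $\beta$ live terms, store it with its position.
> 2. Let it *mark* the first $\beta$ live terms that it satisfies, or all of them if there are fewer. Record each mark as a term and a position.
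> 3. Retire every term that has now received $L$ marks in this round, and give it *level* $i$.

Terms that never retire are *survivors*. No term retires in round $0$. A round makes at most $NL$ marks, and so stores at most $NL/\beta$ examples. The record therefore has $\tilde O(N+Nn/\beta)$ bits.

For a term $T$ of level $i$, let its *history* $H(T)$ consist of the $L$ examples that marked it in round $i$, together with all examples of round $i-1$ that satisfy $T\wedge\psi$. The record determines $H(T)$: since $T$ was live throughout round $i-1$, each of the latter examples either marked $T$ or was stored. Write $H(S)=\bigcup_{T\in S}H(T)$.

**Lemma 1** *Put $W(S)=\Pr[S(x)=1\wedge\psi(x)=1]$, and fix any set $S^*$ of terms in advance. With probability at least $1-\delta/5$, the set $S_\infty$ of survivors has $W(S_\infty)\le\lambda\theta^2$, and for every $i$ and every set $S$ of terms of level $i$:*

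*(a) $W(S)\le(4|H(S)|+2L|S|)/2^i\le6\beta|H(S)|/2^i$;*

*(b) if $S\subseteq S^*$, then $|H(S)|\le5\cdot2^iW(S^*)$;*

*(c) if $\beta=1$, then $L|S|/(3\cdot2^i)\le W(S)\le6NL/2^i$.*

The proof is in the appendix.

## Using Budgeted Elimination for Exception-Tolerant Abduction

We now run Algorithm 1 twice, once for the exceptions and once for the plausibilities, and show how to answer queries from what it leaves behind.

### Compiling examples and answering queries

We may assume that $\beta$ is a power of two. Put $m_j=\max\{1,2^j/\beta\}$.

> **Algorithm 2** Compile
>
> **Input:** examples, a budget $\beta$
>
> **Output:** a knowledge base
>
> **Procedure:** Each step uses new examples.
>
> 1. Run Algorithm 1 with $\psi=\neg c$ and budget $\beta$, and keep the record. Call its levels *red*.
> 2. Run Algorithm 1 with $\psi$ identically true and budget $1$, without storing any examples. Keep only its levels, and call them *blue*.
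> 3. For $j=1,\dots,J$, draw $m_j$ examples. Keep an example, with weight $1/m_j$, if $j$ is the highest blue level of a term that it satisfies (ignoring survivors of Step 2). Abort if more than $9NL/\beta+L$ are kept for some $j$.
> 4. Draw $L$ sequences of $\lceil1/\theta\rceil$ examples. For each sequence and term, keep the first position, if any, at which the term is satisfied.

From now on $H$ refers to Step 1. Given an alphabet $A$, let the *class* $\mathcal T_{ij}$ consist of the terms over $A$ with red level $i$ and blue level $j$, for $1\le i,j\le J$. For a set $F$ of terms from these classes, write $F_{ij}=F\cap\mathcal T_{ij}$ and
$$g(F)=\sum_{i,j}|H(F_{ij})|/2^i .$$
This is our proxy for $Q(F)$.

The answerer uses a subroutine for the version of Partial Red-Blue Set Cover in which we must cover a given number of blue elements and minimize the number of red elements covered. Let $\rho\ge1$ be its approximation ratio. Exhaustive search has $\rho=1$. Chlamtáč, Makarychev, and Vakilian (2023, Theorem 1.3 and Appendix A) give a polynomial-time algorithm whose ratio on $N$ sets is $N^{1/3}$ times a polylogarithm of the number of elements.

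Given a guess $\epsilon$ for the error rate, put
$$\tau=\frac{\lambda}{5\rho J^2\epsilon},\qquad \kappa_{ij}=\frac{\tau\,2^{j-i}}{4\beta L}.$$

> **Algorithm 3** Explain$(A,\epsilon)$
>
> **Input:** a knowledge base, an alphabet $A$, a guess $\epsilon$
>
> **Output:** a $k$-DNF over $A$
>
> **Procedure:**
>
> 1. If $\kappa_{ij}<1$, choose $U_{ij}\subseteq\mathcal T_{ij}$ to maximize $|U_{ij}|-\kappa_{ij}|H(U_{ij})|$, breaking ties by a fixed rule. Otherwise put $U_{ij}=\emptyset$.
> 2. Let $U$ consist of all the $U_{ij}$ and all red survivors over $A$. Put $\mathcal V=\bigcup_{i,j}(\mathcal T_{ij}\setminus U_{ij})$.
> 3. For $F\subseteq\mathcal V$, let $\hat G(F)$ be the total weight of the examples kept in Step 3 of Algorithm 2 that satisfy $F$ and not $U$. Let the *closure* $\operatorname{cl}(F)$ consist, for each $i,j$, of all $T\in\mathcal V\cap\mathcal T_{ij}$ with $H(T)\subseteq H(F_{ij})$.
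> 4. Return $U\cup F$, where $F\subseteq\mathcal V$ is closed (that is, $F=\operatorname{cl}(F)$) and satisfies
> $$\hat G(F)-\tau g(F)\ \ge\ \hat G(F')-\rho\tau g(F')\quad\text{for all }F'\subseteq\mathcal V.\tag{1}$$

Step 1 is a selection problem, solvable by a minimum cut (Rhys 1970).

For Step 4, note that $g$ and $\hat G$ are weighted coverage functions on $\mathcal V$. The red elements are pairs of a class and a position, and the blue elements are kept examples. Every weight is a multiple of $2^{-J}$ and at most $1$, so duplicating elements gives an unweighted instance of polynomial size. We run the subroutine for every blue target and take the closure of each result, which preserves $g$ and cannot decrease $\hat G$. Among these sets and $\emptyset$, we choose one that maximizes $\hat G-\tau g$. The target corresponding to $\hat G(F')$ shows that (1) holds.

Finally, we search for the right guess using the first-occurrence sketch of Cohen (1997).

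> **Algorithm 4** Answer$(A,\mu)$
>
> **Input:** a knowledge base and a query
>
> **Output:** a $k$-DNF over $A$
>
> **Procedure:** Put $r=\lfloor1/\mu\rfloor$ and $\phi(p)=1-(1-p)^r$. For $\epsilon=\theta,2\theta,4\theta,\dots$, up to the first value that is at least $1$:
>
> 1. Compute $h=\text{Explain}(A,\epsilon)$.
> 2. Find the fraction of the $L$ sequences of Algorithm 2 in which one of the first $r$ examples satisfies $h$. If it is at least $\phi((1-3\gamma/4)\mu)$, return $h$.
>
> If no formula is accepted, fail.

### Analysis of the knowledge base

We can now state our upper bound.

**Theorem 2** *For every $\beta\ge1$, Algorithms 2 and 4 form a scheme of size $\tilde O(n^k+n^{k+1}/\beta)$ and ratio $\tilde O(\beta\rho)$. The compiler makes one pass over $\tilde O(n^k/\theta^2)$ examples, and its working memory obeys the same bound as the size. With exhaustive search in the answerer, the ratio is $\tilde O(\beta)$. A ratio of $\tilde O(\beta n^{k/3})$ is achieved with both algorithms running in time polynomial in $n$, $1/\theta$, and $\log(1/\delta)$.*

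For $\beta=n$ and $k\ge7$, even the polynomial-time ratio is smaller than $n^{k/2}$, although only $\tilde O(1)$ bits per term have been kept.

The weighted sample is too small to estimate the probability of every $k$-DNF. The purpose of $U$ is to ensure that each remaining formula with small $g$ has a short description, so that the sample suffices for these formulas. This use of short descriptions of closed sets is in the spirit of Kleitman and Winston (1982). Let $G(F)=P(U\cup F)-P(U)$ be the true gain from adding $F$ to $U$.

**Lemma 3** *Fix $A$ and the outcomes of Steps 1 and 2 of Algorithm 2, and ignore its rule for aborting. With probability at least $1-\delta/5$, for every guess $\epsilon$ in Algorithm 4 and every closed $F\subseteq\mathcal V$,*
$$|\hat G(F)-G(F)|\le\lambda G(F)+\tau g(F)/2.\tag{2}$$

We use the following standard bound.

**Theorem 4 (Bernstein's inequality)** *Let $Z$ be a sum of independent random variables in $[0,1]$, with mean $M$. Then $\Pr[|Z-M|>t]\le2\exp(-t^2/(2M+2t/3))$. In particular, for $0<\nu\le1$ and $y>0$,*
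$$\Pr[|Z-M|>\nu M+y]\le2e^{-\nu y}.$$

**Proof of Lemma 3:** Fix $\epsilon$. We first show that each closed $F$ equals $\operatorname{cl}(X)$ for some $X\subseteq F$ with
$$|X_{ij}|\le\kappa_{ij}|H(F_{ij})|\quad\text{for all }i,j.\tag{3}$$
If $\kappa_{ij}\ge1$, choose for each element of $H(F_{ij})$ one term of $F_{ij}$ whose history contains it. If $\kappa_{ij}<1$, take $X_{ij}=F_{ij}$. In that case $F_{ij}$ is disjoint from $U_{ij}$, and adding it to $U_{ij}$ increases the objective of Step 1 of Algorithm 3 by at least $|F_{ij}|-\kappa_{ij}|H(F_{ij})|$. This cannot be positive, so (3) holds.

Let $E_j(F)$ be the event that an example satisfies a term of $F$ of blue level $j$, but satisfies neither $U$ nor a term of $F$ of lower blue level. These events partition the event $F\wedge\neg U$. Closure acts on each class separately, so $E_j(F)=E_j(\operatorname{cl}(X^{\le j}))$, where $X^{\le j}$ is the part of $X$ of blue level at most $j$. If $X^{\le j}$ is empty, then so is this event, since all histories are nonempty.

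Now fix $j$ and a nonempty $Y\subseteq\mathcal V$. Put $E=E_j(\operatorname{cl}(Y))$, and let $\omega(E)$ be the total weight of the kept examples in $E$. Each point of $E$ is eligible to be kept in exactly one batch $j'$, and $j'\ge j$. Hence $\omega(E)$ has mean $\Pr[E]$. Since $m_{j'}\ge m_j$, the variable $m_j\omega(E)$ is a sum of independent variables in $[0,1]$. By Theorem 4,
$$|\omega(E)-\Pr[E]|\le\lambda\Pr[E]+L|Y|/m_j$$
except with probability $2e^{-\lambda L|Y|}$. There are at most $N^a$ sets $Y$ of size $a$, and $O(J^2)$ pairs $(j,\epsilon)$. For large $C$, all of these bounds therefore hold with probability at least $1-\delta/5$.

Apply them with $Y=X^{\le j}$ and sum over $j$. The multiplicative errors sum to $\lambda G(F)$. Using $m_j\ge2^j/\beta$ and (3), the additive errors sum to at most
$$\beta L\sum_j\frac{|X^{\le j}|}{2^j}\le2\beta L\sum_{i,j}\frac{|X_{ij}|}{2^j}\le2\beta L\sum_{i,j}\frac{\kappa_{ij}|H(F_{ij})|}{2^j}=\frac{\tau g(F)}2.\qquad∎$$

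**Lemma 5** *Let $S^*$ be a $k$-DNF over $A$ with $P(S^*)\ge\theta$. Suppose that the conclusions of Lemma 1 hold for both runs with this $S^*$, and that the conclusion of Lemma 3 holds. Then for every guess $\epsilon$, the formula $h=\mathrm{Explain}(A,\epsilon)$ satisfies*
$$Q(h)\le\lambda\theta^2+\frac{330\beta\rho LJ^4}{\lambda}\,\epsilon P(h).$$
*If also $Q(S^*)\le\epsilon P(S^*)$, then $P(h)\ge(1-\gamma/2)P(S^*)$.*

**Proof of Lemma 5:** Write $h=U\cup F$. The red survivors contribute at most $\lambda\theta^2$ to $Q(h)$.

Consider a class with $\kappa_{ij}<1$. Comparing $U_{ij}$ with the empty set gives $|H(U_{ij})|\le|U_{ij}|/\kappa_{ij}$. We apply the first inequality of Lemma 1(a) to the red run, and then Lemma 1(c) to the blue run:
$$Q(U_{ij})\le\frac{4L|U_{ij}|}{\kappa_{ij}2^i}=\frac{16\beta L^2|U_{ij}|}{\tau2^j}\le\frac{48\beta L}{\tau}P(U_{ij}).$$

Next, (1) with $F'=\emptyset$ and (2) give
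$$\tau g(F)\le\hat G(F)\le(1+\lambda)G(F)+\tau g(F)/2 .$$
Thus $\tau g(F)\le3G(F)\le3P(h)$, and Lemma 1(a) gives $Q(F)\le6\beta g(F)\le18\beta P(h)/\tau$. Altogether $Q(h)\le\lambda\theta^2+66\beta LJ^2P(h)/\tau$, which is the first claim.

For the second claim, put $P^*=P(S^*)$ and $F^*=\operatorname{cl}(S^*\cap\mathcal V)$. Every term of $S^*$ is in $U\cup F^*$ or is a blue survivor, so
$$P(U)+G(F^*)\ge P^*-\lambda\theta^2\ge(1-\lambda)P^*.$$
By Lemma 1(b), $g(F^*)=g(S^*\cap\mathcal V)\le5J^2Q(S^*)$, and hence $\rho\tau g(F^*)\le\lambda P^*$. Using (2), (1), and (2) again,
$$(1+\lambda)G(F)\ge\hat G(F)-\tau g(F)\ge\hat G(F^*)-\lambda P^*\ge(1-\lambda)G(F^*)-\tfrac32\lambda P^*.$$
Adding $(1+\lambda)P(U)$ gives $(1+\lambda)P(h)\ge\big((1-\lambda)^2-\tfrac32\lambda\big)P^*$. Therefore $P(h)\ge(1-5\lambda)P^*=(1-\gamma/2)P^*$. ∎

**Proof of Theorem 2:** Steps 1 and 3 of Algorithm 2 keep $\tilde O(N+Nn/\beta)$ bits, and Steps 2 and 4 keep $\tilde O(N)$ bits. Each example is processed as it arrives. The claims about memory, the number of examples, and running time follow from the descriptions above.

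Fix a query, and let $S^*$ attain $\epsilon^*$. The two applications of Lemma 1 and the application of Lemma 3 each fail with probability at most $\delta/5$. Given Lemma 1(c), the expected number of examples kept in any batch is at most $\max\{1,6NL/\beta\}$. By Theorem 4 with $\nu=1/2$ and $y=L/2$, the compiler then aborts with probability at most $\delta/5$.

The $O(J)$ candidate formulas in Algorithm 4 are independent of the $L$ sequences. For a candidate $h$, the tested fraction is an average of $L$ independent indicators with mean $\phi(P(h))$. The function $\phi$ is increasing, and on $[0,\mu]$ its derivative is at least $r/e\ge1/(2e\mu)$. So the mean exceeds the threshold by at least $\gamma/(8e)$ if $P(h)\ge(1-\gamma/2)\mu$, and falls short by at least $\gamma/(8e)$ if $P(h)<(1-\gamma)\mu$. By Hoeffding's inequality, except with probability $\delta/5$, every candidate of the first kind passes and every candidate of the second kind fails.

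Suppose that none of these five failures occurs. By Lemma 5, the first guess that is at least $\epsilon^*$ yields a candidate that passes. So Algorithm 4 stops at some $\epsilon\le2\max\{\epsilon^*,\theta\}$, and its output has $P(h)\ge(1-\gamma)\mu\ge2\theta/3$. Lemma 5 now gives
$$Q(h)/P(h)\le\theta+O(\beta\rho LJ^4)\,\epsilon\le\tilde O(\beta\rho)\max\{\epsilon^*,\theta\}.\qquad∎$$

### A toy example

To see why few exceptions are stored, consider one round of Algorithm 1 for the condition "the train is late." Take $\beta=L=2$, and use only the four terms shown.

| # | Snow | Monday | Rush hour | Strike | Late |
|---|---|---|---|---|---|
| 1 | yes | yes | yes | no | no |
| 2 | no | yes | no | yes | yes |
| 3 | no | yes | yes | no | no |
| 4 | yes | yes | yes | no | no |

Example 1 satisfies three live terms, so it is stored, and it marks Snow and Monday. Example 2 is not an exception and is ignored. Example 3 marks Monday and Rush hour, and Monday retires. Example 4 is identical to the first, but it now satisfies only two live terms. It marks and retires both, and is not stored. Only Strike continues to the next round.

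## A Lower Bound on the Size of a Knowledge Base

We next show that for large $k$, no representation does much better. The bound holds even if the compiler knows $D$ exactly and both algorithms have unlimited time.

**Theorem 6** *Let $k\ge2$ and $\eta_k=\log_2\frac{k}{k-1}$. For sufficiently large $n$, every scheme with ratio $\alpha\ge1$ and floor $\theta\le\min\{n^{-k},1/(10\alpha)\}$ has size at least*
$$\Omega(n^k)+\frac{n^{k+1-\eta_k}}{\alpha\,2^{O(\sqrt{\log n})}}.$$

Note that $\eta_k<1.45/(k-1)$. Take $\theta=n^{-k}$, $\delta=1/3$, and $\alpha=n^a$ for a constant $0<a\le1$. Theorems 2 and 6 then place the exponent of the optimal size between $k+\max\{0,1-a-\eta_k\}$ and $k+1-a$.

### Recovering bits from explanations

We use $k$ groups of $w$ attributes each, and one further attribute that serves as the condition $c$. Any remaining attributes are always zero. A term is *full* if it consists of one positive literal from each group.

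**Lemma 7** *Let $n\ge kw+1$, $t\ge200$, and $\theta\le\min\{n^{-k},1/(10\alpha)\}$. Suppose that we have:*

- *alphabets $A_1,\dots,A_q$ of group attributes, each admitting exactly $t$ full terms;*
- *a separate bit $\xi_{i,T}$ for each $i$ and each full term $T$ over $A_i$;*
- *a list, of fixed length at most $w^k$, of examples with $c=0$ that depend on these bits.*

*Suppose further that for every setting of the bits, every $i$, and every set $S$ of full terms over $A_i$, the number of listed examples satisfying $S$ is between*
$$\xi_i(S):=\sum_{T\in S}\xi_{i,T}\qquad\text{and}\qquad \xi_i(S)+\frac{t}{30\alpha}.$$
*Then every scheme with ratio $\alpha$ has size at least $qt/30$.*

**Proof of Lemma 7:** We extend the list in two ways. For each full term, add a *positive* example, in which exactly that term's attributes and $c$ are true. For each positive example and each group, add a *decoy*, obtained by setting that group and $c$ to zero. No decoy satisfies a full term. Let $D$ be uniform on the resulting list, whose length is $m\le(k+2)w^k$. Put $\mu=t/(3m)$, so that $\mu\ge n^{-k}\ge\theta$.

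Choose the bits independently and uniformly, and consider the query $(A_i,\mu)$. Except with probability $e^{-t/18}$, at least $t/3$ of the bits $\xi_{i,T}$ are zero. The corresponding terms then have plausibility at least $\mu$ and error rate at most $1/(10\alpha)$. So with probability at least $2/3-e^{-t/18}\ge1/2$, the answer $h$ has plausibility at least $2\mu/3$ and error rate at most $1/10$. Call this *success*.

Let $S$ be the set of full terms in $h$. Let $p$ count the positive examples that satisfy $h$ but not $S$, and let $f$ count the list entries that satisfy $h$ and have $c=0$. A term over $A_i$ that is not full, yet is satisfied by a positive example, has no positive literal in some group. It is therefore also satisfied by a decoy of that example. Hence $f\ge p+\xi_i(S)$.

On success, $9f\le|S|+p\le|S|+f$, so $f\le|S|/8$. Also $\tfrac54|S|\ge|S|+p+f\ge2t/9$. Thus
$$|S|\ge8t/45\qquad\text{and}\qquad\xi_i(S)\le|S|/8 .$$
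The binary entropy of $1/8$ is less than $0.55$. So for a given $S$, at most $2^{t-0.45|S|}\le2^{t-t/13}$ values of the block $\xi_i=(\xi_{i,T})_T$ are consistent with success.

Let $K$ consist of the knowledge base and the answerer's random bits. Then $K$ determines $S$. Conditioning on whether success occurs shows that the entropy of $\xi_i$ given $K$ is at most $1+t-t/26$. So the mutual information $I(\xi_i;K)$ is at least $t/26-1\ge t/30$. The blocks are independent, and the answerer's random bits are independent of the blocks and the knowledge base. The size is therefore at least $I(\xi;K)\ge\sum_iI(\xi_i;K)\ge qt/30$. ∎

### A family of exceptions that must be remembered

The construction uses one classical result.

**Theorem 8 (Behrend 1946)** *For $M=2^\ell$ with $\ell\ge1$, there is a set $B\subseteq\{0,\dots,M/2-1\}$ of size at least $M2^{-O(\sqrt\ell)}$ in which $s+s'=2s''$ implies $s=s'=s''$.*

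All of these sums are less than $M$. So the same implication holds modulo $M$, and $s\mapsto2s$ is injective on $B$ modulo $M$.

**Proof of Theorem 6:** For the bound $\Omega(n^k)$, take $w=\lfloor(n-1)/k\rfloor$ and a single alphabet containing all group attributes. For each full term, list an example in which exactly its attributes are true if its bit is $1$, and no attribute is true otherwise. Lemma 7 gives size at least $w^k/30$. It now suffices to prove the second summand separately.

Put $d=k-1$, let $\ell$ be the largest integer with $k2^{d\ell}+1\le n$, and put $M=2^\ell$ and $w=M^d=\Theta(n)$. Take $B$ from Theorem 8, so that $|B|^d\ge w2^{-O(\sqrt{\log n})}$. Let
$$R=\left\lfloor\frac{|B|^d}{120\,\alpha\,w^{\eta_k}}\right\rfloor .$$
If $R=0$, then $w^{k+1-\eta_k}/\alpha\le w^k2^{O(\sqrt{\log n})}$, and the first bound already implies the second. So assume $R\ge1$.

*Attributes and directions.* In each of the first $d$ groups, index the $w$ attributes by binary matrices with $\ell$ rows and $d$ columns. An *address* is a $d$-tuple of such matrices, one from each of these groups. Index the last group by $\mathbb Z_M^d$. A full term is then an address together with an element of $\mathbb Z_M^d$.

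A *direction* $\sigma$ picks one position in each of the $d\ell$ rows of an address. Reading the $\ell$ picked entries of each matrix as a number gives the address a *value* in $\mathbb Z_M^d$. The unpicked entries form its *remainder*. There are $w^{d-1}$ remainders, and addresses correspond bijectively to pairs of a value and a remainder.

Let $a(\sigma,\sigma')$ count the rows in which two directions pick the same position. For independent uniform directions,
$$\mathbb E\big[2^{a(\sigma,\sigma')}\big]=(1+1/d)^{d\ell}=w^{\eta_k}.$$
So there is a list of $2R$ directions for which the sum of $2^{a(\sigma,\sigma')}$ over ordered pairs of different entries is at most $4R^2w^{\eta_k}$. By Markov's inequality we can retain $R$ entries, each satisfying
$$\sum_{\sigma'\ne\sigma}2^{a(\sigma,\sigma')}\le4Rw^{\eta_k}.\tag{4}$$
Different entries of the list are treated as different directions.

*Examples.* We list one example with $c=0$ for each retained direction $\sigma$, each remainder $y$, and each $z\in\mathbb Z_M^d$. There are $Rw^d\le w^k$ of them. The example $(\sigma,y,z)$ has a bit $\xi(\sigma,y,z,s)$ for each $s\in B^d$, and its true attributes are as follows.

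- In group $j\le d$, they are the matrices whose unpicked entries agree with $y$ and whose picked entries spell a number in $\{z_j-2b:b\in B\}$.
- In the last group, they are the elements $z-s$ with $s\in B^d$ and $\xi(\sigma,y,z,s)=1$.

*Alphabets.* There is an alphabet for each retained $\sigma$ and each $v\in\mathbb Z_M^d$. In group $j\le d$, it contains the matrices whose picked entries spell $v_j$. In the last group, it contains $v+B^d$. Its full terms are indexed by pairs $(y,s)$: the address has value $v$ and remainder $y$, and the last attribute is $v+s$. Thus
$$q=Rw,\qquad t=w^{d-1}|B|^d.$$
To the term $(y,s)$ over the alphabet $(\sigma,v)$ we assign the bit $\xi(\sigma,y,v+2s,s)$. No bit is assigned twice, since its indices determine $\sigma$, $y$, $s$, and $v$. We now fix the alphabet $(\sigma,v)$ and check the remaining hypothesis of Lemma 7.

*Examples in the same direction.* The example $(\sigma,y',z)$ satisfies the term $(y,s)$ exactly when $y'=y$ and there are $s',s''\in B^d$ with
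$$v=z-2s'',\qquad v+s=z-s',\qquad\xi(\sigma,y,z,s')=1 .$$
The two equations give $s+s'=2s''$. Applying Theorem 8 in each coordinate, $s=s'=s''$, and so $z=v+2s$. Thus the only example in direction $\sigma$ that can satisfy the term is $(\sigma,y,v+2s)$, and it does so exactly when the term's assigned bit is $1$. Different terms correspond to different examples. The number of examples in direction $\sigma$ that satisfy a set of full terms over the alphabet is therefore exactly the sum of their bits.

*Examples in other directions.* Let $\sigma'\ne\sigma$ and $a=a(\sigma,\sigma')$. There are $d\ell-a$ positions picked by $\sigma$ and not by $\sigma'$. An example $(\sigma',y',z)$ can satisfy a full term over our alphabet only if $y'$ agrees with $v$ in all of these positions. This leaves at most
$$w^{d-1}\,2^{-(d\ell-a)}\cdot w=w^{d-1}2^a$$
choices of $(y',z)$, whatever the bits are. By (4), all other directions together contribute at most $4Rw^{d-1+\eta_k}\le t/(30\alpha)$ examples.

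Lemma 7 therefore applies. Since $R\ge1$, rounding down lost at most a factor of two, and the size is at least
$$\frac{qt}{30}=\frac{Rw^d|B|^d}{30}\ge\frac{w^{d-\eta_k}|B|^{2d}}{7200\,\alpha}\ge\frac{n^{k+1-\eta_k}}{\alpha\,2^{O(\sqrt{\log n})}}.\qquad∎$$

## Conclusions and Open Problems

For fixed large $k$ and floor $n^{-k}$, memory and accuracy in exception-tolerant abduction trade against each other almost exactly in inverse proportion. A constant ratio requires nearly $n$ bits per term, which is about the cost of keeping one example per term. A ratio of $\tilde O(n)$ requires only polylogarithmically many bits per term.

Our bounds do not meet for any fixed $k$. They leave a gap of up to $\eta_k$ in the exponent, and for $k=2$ Theorem 6 gives only $\Omega(n^2)$. It would be interesting to know whether the upper bound can be improved by a factor of $n^{\Omega(1/k)}$ when $\alpha$ is a fixed power of $n$ below $n$.

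Three further questions concern the model. First, our polynomial-time ratio is the product of the loss due to compression and the loss due to computation, and we do not know whether the larger of the two would suffice. Second, our guarantee is for a fixed query. It extends to polynomially many fixed queries at a polylogarithmic cost, but we have not shown that a knowledge base of this size can be correct for all alphabets at once. Third, the lower bound uses the requirement that explanations be $k$-DNFs, and richer explanations might need less memory.

## Appendix: Analysis of Budgeted Elimination

**Proof of Lemma 1:** Let $Z_i(S)$ count the examples of round $i$ that satisfy $S\wedge\psi$. For fixed $S$, it is binomial with mean $2^iW(S)$. Theorem 4 with $\nu=1/2$ and $y=L|S|/2$ shows that, except with probability $2e^{-L|S|/4}$,
$$2^iW(S)\le2Z_i(S)+L|S|\qquad\text{and}\qquad Z_i(S)\le\tfrac32\,2^iW(S)+L|S|/2.\tag{5}$$
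Applying it to rounds $i-1$ and $i$ together shows that, except with probability $2e^{-L/4}$,
$$Z_{i-1}(S^*)+Z_i(S^*)\le\tfrac94\,2^iW(S^*)+L/2.\tag{6}$$
There are at most $N^a$ sets of size $a$. So for large $C$, with probability at least $1-\delta/5$, these inequalities hold for all rounds and all nonempty $S$. In particular, they hold for sets that depend on the run. The claims are trivial for the empty set.

If every term of $S$ is live throughout round $i$, then each example counted by $Z_i(S)$ makes at least one mark, and so $Z_i(S)\le NL$. For the survivors, (5) in round $J$ therefore gives $W(S_\infty)\le3NL/2^J\le\lambda\theta^2$.

Now let $S$ be a nonempty set of terms of level $i$. The definition of histories gives $Z_{i-1}(S)\le|H(S)|$, so (5) in round $i-1$ gives the first inequality of (a). The terms of $S$ received $L|S|$ marks in round $i$. All of these came from examples in $H(S)$, each of which made at most $\beta$ marks. Thus $L|S|\le\beta|H(S)|$, which gives the second inequality.

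For (b), we have $L\le|H(S)|\le Z_{i-1}(S^*)+Z_i(S^*)$. By (6), $|H(S)|\le\tfrac94\,2^iW(S^*)+|H(S)|/2$, and the claim follows.

For (c), when $\beta=1$ the $L|S|$ marks come from different examples. So $Z_i(S)\ge L|S|$, and the second part of (5) gives $2^iW(S)\ge L|S|/3$. Finally, $Z_{i-1}(S)\le NL$, so the first part of (5) gives $2^{i-1}W(S)\le3NL$. ∎
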